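# Completing the Square: A Short Proof of the Clique Stability Theorem for Payoff-Monotonic Game Dynamics

Claude

*Autonomous unpublished manuscript*

Game dynamics can search a graph for large cliques when the payoff matrix is the adjacency matrix plus $\alpha$ times the identity. Pelillo and Torsello (2006) showed that, under imitation dynamics, the uniform distribution on a maximal clique $C$ is asymptotically stable if $\gamma(C)<\alpha<1$ and unstable if $\alpha<\gamma(C)$, where $\gamma(C)$ is an explicit combinatorial threshold. Their proof analyzes the spectrum of a Jacobian. In this note, we give a short, self-contained proof that uses no eigenvalues, Lagrange multipliers, or second-order optimality conditions. Completing a square shows that the clique strictly maximizes the mean payoff locally in the first range. Stability follows because, for a symmetric payoff matrix, the mean payoff increases along trajectories and takes only finitely many values at stationary points. The argument applies to every payoff-monotonic dynamics with Lipschitz growth rates, including imitation dynamics for which linearization is inconclusive. It also proves the other two correspondences of their paper: between strict local maximizers and asymptotically stable states for symmetric payoff matrices, and between local maximizers and maximal cliques for $0<\alpha<1$.

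## 1 Introduction

Finding a largest clique in a graph is NP-hard (Karp, 1972), and so a good deal of work on the problem concerns heuristics. One family of heuristics starts from the theorem of Motzkin and Straus (1965), which expresses the clique number through the maximum of a quadratic form over the simplex. The form is read as the mean payoff of a population, and an evolutionary process is left to climb it. To understand such a method, one has to know which cliques can trap the process.

Bomze (1997) added $\frac12 I$ to the adjacency matrix and showed that the local maximizers then correspond exactly to the maximal cliques. Bomze, Budinich, Pelillo, and Rossi (2002) allowed a general term $\alpha I$ and used negative values of $\alpha$ to destabilize unwanted cliques under the replicator equations. Pelillo and Torsello (2006) carried the theory over to wider classes of dynamics. Their main result, theorem 4 of that paper, concerns imitation dynamics. It states that a maximal clique $C$ gives an asymptotically stable state and a strict local maximizer when $\gamma(C)<\alpha<1$, and an unstable state when $\alpha<\gamma(C)$. The threshold $\gamma(C)$ is recalled in equation 4.2.

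Their proof differentiates the vector field, puts the Jacobian in block triangular form, and finds the spectrum of each diagonal block. A separate proposition discards an eigenvalue that is irrelevant on the simplex, and the linearization theorems then give the conclusion. One could instead transfer the replicator case by comparing linearizations (Cressman, 1997), but this too requires a nondegenerate linearization.

Another route can be assembled from the literature on optimization and potential games. First, one establishes local optimality from the Karush-Kuhn-Tucker conditions and a second-order sufficiency theorem. For $0<\alpha<1$, this is the method of Pelillo and Torsello (2006, appendix B), of Hungerford and Rinaldi (2017), who allow more general regularizers, and of the concise recent proof by Miri, Emami, and Wang (2026, theorem 3.1). Next, one shows that the maximizer is isolated among stationary points, for instance through its equivalence with an evolutionarily stable state (Hofbauer & Sigmund, 1998; Bomze, 2002). Finally, one applies the Lyapunov theory of potential games (Sandholm, 2001). A related threshold, for weighted graphs and a different, discrete-time process, has been given by Guigues (2026).

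We also use the mean payoff as a Lyapunov function, but we replace the theories behind the first two steps with one displayed formula each. Local optimality is inequality 4.5, obtained by completing a square. Isolation follows from equation 3.3. The growth rates are never differentiated, so the theorem extends from imitation dynamics to all payoff-monotonic dynamics with Lipschitz growth rates. The same estimate covers positive and negative $\alpha$, which removes the need for a separate sufficiency proof when $0<\alpha<1$.

Our contribution is this direct estimate and the short route that it opens. The facts in sections 2 and 3 are known, and we credit them where they appear. We prove all of them, including the Lyapunov argument. Beyond elementary calculus and compactness, we take for granted only that the differential equations are well posed.

## 2 Payoff-Monotonic Dynamics and Their Stationary Points

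Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$ and let $\mathbf e$ be their sum. We write a prime for the transpose and $\|\cdot\|$ for the Euclidean norm. A *state* is a point of the simplex

$$\Delta=\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge \mathbf 0,\ \mathbf e'\mathbf x=1\},$$

and its *support* is $\sigma(\mathbf x)=\{i: x_i>0\}$. Neighborhoods are always relative to $\Delta$. Given an $n\times n$ payoff matrix $A$, strategy $i$ earns $\pi_i(\mathbf x)=(A\mathbf x)_i$, and the mean payoff is $\pi(\mathbf x)=\mathbf x'A\mathbf x$.

By a *payoff-monotonic dynamics* we mean a system

$$\dot x_i=x_i\,g_i(\mathbf x),\qquad i=1,\dots,n, \tag{2.1}$$

where $g$ is locally Lipschitz (for example, $C^1$) on an open set containing $\Delta$ and, for all $\mathbf x\in\Delta$ and all $i,j$,

$$\mathbf x'g(\mathbf x)=0,\qquad\quad g_i(\mathbf x)>g_j(\mathbf x)\iff \pi_i(\mathbf x)>\pi_j(\mathbf x). \tag{2.2}$$

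Each initial state determines a unique trajectory, which stays in $\Delta$ for all $t\ge0$ (Weibull, 1995). The *imitation dynamics* are those with

$$g_i(\mathbf x)=\phi(\pi_i(\mathbf x))-\sum_k x_k\,\phi(\pi_k(\mathbf x)) \tag{2.3}$$

for a strictly increasing $\phi$. The choice $\phi(u)=u$ gives the replicator equations.

A state is *stationary* if $\dot{\mathbf x}=\mathbf 0$ there. A stationary point $\mathbf p$ is *stable* if, for each neighborhood $U$ of $\mathbf p$, all trajectories that start close enough to $\mathbf p$ stay in $U$. Otherwise it is *unstable*. It is *asymptotically stable* if it is stable and all trajectories that start close enough converge to it.

The following description of stationary points is standard (Weibull, 1995).

**Proposition 1.** *Under a payoff-monotonic dynamics, a state $\mathbf x$ is stationary exactly when all strategies in $\sigma(\mathbf x)$ earn the same payoff. That payoff is then $\pi(\mathbf x)$.*

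**Proof.** Stationarity means that $g_i(\mathbf x)=0$ for all $i\in\sigma(\mathbf x)$. Since $\mathbf x'g(\mathbf x)=0$, this holds exactly when these $g_i(\mathbf x)$ are all equal. By condition 2.2, that happens exactly when the corresponding $\pi_i(\mathbf x)$ are all equal. Their common value is their average, $\pi(\mathbf x)$. ∎

## 3 Stability and Quadratic Programming

Throughout this section, $A$ is symmetric and an arbitrary payoff-monotonic dynamics is fixed. We relate its behavior to the program

$$\text{maximize}\quad \pi(\mathbf x)=\mathbf x'A\mathbf x\qquad\text{subject to}\quad \mathbf x\in\Delta. \tag{3.1}$$

A state $\mathbf p$ is a *local solution* if $\pi(\mathbf x)\le\pi(\mathbf p)$ on some neighborhood of $\mathbf p$. It is a *strict* local solution if the neighborhood can be chosen so that equality holds only at $\mathbf p$.

The first result is due to Hofbauer (1995). We prove it with the classical symmetrization behind Chebyshev's sum inequality, which Zino, Como, and Fagnani (2017, lemma 4) also use for this purpose.

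**Theorem 1.** *For symmetric $A$, we have $\dot\pi\ge0$ on $\Delta$, with equality exactly at the stationary points.*

**Proof.** By symmetry of $A$, and then by $\sum_i x_i=1$ and $\sum_i x_ig_i=0$,

$$\dot\pi=2\sum_i x_ig_i\pi_i=\sum_{i,j}x_ix_j\,(g_i-g_j)(\pi_i-\pi_j). \tag{3.2}$$

By condition 2.2, each term of the last sum is nonnegative, and it is positive exactly when $i,j\in\sigma(\mathbf x)$ and $\pi_i\ne\pi_j$. Now apply proposition 1. ∎

To use $\pi$ as a Lyapunov function, we must exclude other stationary points near a strict local solution, including those with larger support. There is no need to locate them, because an observation from the folklore of quadratic programming restricts their values.

**Lemma 1.** *For symmetric $A$, the function $\pi$ takes only finitely many values at stationary points.*

**Proof.** If $\mathbf x$ and $\mathbf y$ are stationary and have the same support, proposition 1 and symmetry give

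$$\pi(\mathbf x)=\mathbf y'A\mathbf x=\mathbf x'A\mathbf y=\pi(\mathbf y). \tag{3.3}$$

There are only finitely many supports. ∎

Lyapunov's classical argument now yields theorem 2 of Pelillo and Torsello (2006).

**Theorem 2.** *For symmetric $A$, the strict local solutions of program 3.1 are exactly the asymptotically stable points of the dynamics.*

**Proof.** Let $\mathbf p$ be a strict local solution, and put $K=\{\mathbf x\in\Delta:\|\mathbf x-\mathbf p\|\le r\}$. For all small $r>0$, the values of $\pi$ on $K\setminus\{\mathbf p\}$ are below $\pi(\mathbf p)$, but so close to it that they avoid the finitely many values of lemma 1. Hence $\dot\pi>0$ on $K\setminus\{\mathbf p\}$, by theorem 1.

By compactness, a state close enough to $\mathbf p$ has a higher mean payoff than every state at distance $r$ from $\mathbf p$. Since $\pi$ never decreases, its trajectory $\mathbf x(t)$ stays in $K$. As $r$ can be arbitrarily small, $\mathbf p$ is stationary and stable. For each $c<\pi(\mathbf p)$, the continuous function $\dot\pi$ is bounded away from zero on the compact set $\{\mathbf x\in K:\pi(\mathbf x)\le c\}$, so $\pi(\mathbf x(t))$ eventually exceeds $c$. Thus $\pi(\mathbf x(t))\to\pi(\mathbf p)$. Because $\mathbf p$ is the only maximizer of $\pi$ on the compact set $K$, we get $\mathbf x(t)\to\mathbf p$.

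Conversely, let $\mathbf p$ be asymptotically stable. Each nearby state $\mathbf x\neq\mathbf p$ starts a nonconstant trajectory converging to $\mathbf p$, so $\pi(\mathbf x)<\pi(\mathbf p)$ by theorem 1. ∎

The original proof defines its Lyapunov function only on the states with the same support as $\mathbf p$. The proof above also covers perturbations that introduce new strategies, and these are the ones that determine the threshold for cliques.

## 4 A Stability Threshold for Cliques

Let $G$ be a simple undirected graph on $V=\{1,\dots,n\}$, with adjacency matrix $A_G$. A *clique* is a nonempty set of pairwise adjacent vertices. It is *maximal* if no clique properly contains it, and *maximum* if no clique has more vertices. The *characteristic vector* $\mathbf x^C$ of a nonempty set $C\subseteq V$ is the uniform distribution on $C$.

From now on the payoff matrix is $A=A_G+\alpha I$ with $\alpha$ real, and program 3.1 becomes

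$$\text{maximize}\quad f_\alpha(\mathbf x)=\mathbf x'(A_G+\alpha I)\mathbf x\qquad\text{subject to}\quad\mathbf x\in\Delta. \tag{4.1}$$

Writing $\deg_C(j)$ for the number of neighbors of $j$ in $C$, put

$$\gamma(C)=\max_{j\notin C}\deg_C(j)-|C|+1, \tag{4.2}$$

with $\gamma(V)=-\infty$. A clique $C$ is maximal exactly when $\gamma(C)\le0$.

It is convenient to count missing edges, as in the usual minimization form of program 4.1 (see, e.g., Miri et al., 2026). Let $B=(b_{ij})=\mathbf e\mathbf e'-I-A_G$ be the adjacency matrix of the complement of $G$, and let $\beta=1-\alpha$. For $\mathbf x\in\Delta$,

$$\pi_i(\mathbf x)=1-\beta x_i-(B\mathbf x)_i,\qquad f_\alpha(\mathbf x)=1-\beta\|\mathbf x\|^2-\mathbf x'B\mathbf x. \tag{4.3}$$

We can now prove the main result. Theorem 4 of Pelillo and Torsello (2006) is the case in which $C$ is maximal and the dynamics has the form 2.3.

**Theorem 3.** *Let $C$ be a clique of $G$, and consider any payoff-monotonic dynamics with payoff matrix $A_G+\alpha I$.*

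*a. If $\gamma(C)<\alpha<1$, then $\mathbf x^C$ is a strict local solution of program 4.1 and an asymptotically stable stationary point.*

*b. If $C\ne V$ and $\alpha<\gamma(C)$, then $\mathbf x^C$ is an unstable stationary point.*

**Proof.** Put $m=|C|$ and $\mathbf p=\mathbf x^C$. By equation 4.3, every $i\in C$ earns $1-\beta/m$ at $\mathbf p$. Hence $\mathbf p$ is stationary and $f_\alpha(\mathbf p)=1-\beta/m$. For $j\notin C$, let

$$w_j(\mathbf x)=\sum_{i\in C}b_{ij}x_i$$

be the mass on the vertices of $C$ that are not adjacent to $j$. Since $w_j(\mathbf p)=(m-\deg_C(j))/m$, we have, for $C\neq V$,

$$\min_{j\notin C}w_j(\mathbf p)-\frac\beta m=\frac{\alpha-\gamma(C)}m. \tag{4.4}$$

For part a, equation 4.4 and continuity give a neighborhood of $\mathbf p$ on which $w_j(\mathbf x)\ge\beta/m$ for all $j\notin C$. (If $C=V$, there is nothing to require.) Take $\mathbf x$ in this neighborhood and let $s=\sum_{j\notin C}x_j$. Keeping only the terms of $\mathbf x'B\mathbf x$ with exactly one index in $C$, we get

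$$\mathbf x'B\mathbf x\ \ge\ 2\sum_{j\notin C}x_jw_j(\mathbf x)\ \ge\ \frac{2\beta s}m.$$

This is just the term needed to complete the square. Indeed, $\|\mathbf x-\mathbf p\|^2=\|\mathbf x\|^2-2(1-s)/m+1/m$, and so

$$f_\alpha(\mathbf x)\ \le\ 1-\beta\Big(\|\mathbf x\|^2+\frac{2s}m\Big)\ =\ f_\alpha(\mathbf p)-\beta\,\|\mathbf x-\mathbf p\|^2. \tag{4.5}$$

As $\beta>0$, the point $\mathbf p$ is a strict local solution. By theorem 2, it is asymptotically stable.

For part b, equation 4.4 gives a vertex $j\notin C$ with $\pi_j(\mathbf p)=1-w_j(\mathbf p)>1-\beta/m$. By condition 2.2, $g_j(\mathbf p)>g_i(\mathbf p)=0$ for $i\in C$. Hence $g_j\ge\varepsilon$ on a neighborhood $U$ of $\mathbf p$, for some $\varepsilon>0$. A trajectory that stays in $U$ satisfies $1\ge x_j(t)\ge x_j(0)e^{\varepsilon t}$ for all $t\geq 0$, which forces $x_j(0)=0$. There are states with $x_j>0$ arbitrarily close to $\mathbf p$, so $\mathbf p$ is unstable. ∎

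The argument for part b is the familiar one showing that stable states are Nash equilibria (see Nachbar, 1990; Weibull, 1995).

Avoiding linearization matters even within the imitation class. The spectral proof needs $\phi'(f_\alpha(\mathbf x^C))>0$, which a smooth, strictly increasing $\phi$ need not satisfy. For example, let $G$ be a single edge, $\alpha=\frac12$, and $\phi(u)=(u-\frac34)^3$. With $\mathbf x=(\frac12+h,\frac12-h)'$, the dynamics reads

$$\dot h=-\tfrac14\big(\tfrac14-h^2\big)h^3 .$$

Its linearization at $h=0$ vanishes, yet theorem 3 applies.

Like the original theorem, ours makes no claim at $\alpha=\gamma(C)$, where the answer depends on the graph. Let $V=\{1,2,3\}$ and let $C=\{1,2\}$ be an edge. If vertex 3 is isolated, then $\gamma(C)=-1$ and $f_{-1}(\mathbf x)=-(x_1-x_2)^2-x_3^2$. If vertex 3 is adjacent to vertex 2 only, then $\gamma(C)=0$ and $f_0(\mathbf x)=2x_2(1-x_2)$. By theorem 2, $\mathbf x^C$ is asymptotically stable at the threshold in the first case, but not in the second.

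## 5 Positive Regularization and Maximal Cliques

When $0<\alpha<1$, theorem 3a applies to all maximal cliques at once. To recover theorem 3 and corollary 1 of Pelillo and Torsello (2006), it remains only to exclude other local solutions. We use the two-vertex shift of Motzkin and Straus (1965) and then pass to a maximal clique containing the support, as do Hungerford and Rinaldi (2017).

**Corollary 1.** *Let $0<\alpha<1$, and consider any payoff-monotonic dynamics with payoff matrix $A_G+\alpha I$. For $\mathbf x\in\Delta$, the following are equivalent:*

*a. $\mathbf x=\mathbf x^C$ for a maximal clique $C$.*

*b. $\mathbf x$ is asymptotically stable.*

*c. $\mathbf x$ is a strict local solution of program 4.1.*

*d. $\mathbf x$ is a local solution of program 4.1.*

*The global solutions are exactly the characteristic vectors of the maximum cliques.*

**Proof.** A maximal clique has $\gamma(C)\le0<\alpha$, so a implies b by theorem 3. By theorem 2, b implies c, and clearly c implies d.

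Assume d. If two distinct vertices $i,j\in\sigma(\mathbf x)$ were not adjacent, then $f_\alpha(\mathbf x+t(\mathbf e_i-\mathbf e_j))$ would be a quadratic in $t$ with leading coefficient $2\alpha>0$. Small $t$ of either sign is feasible, so this contradicts local optimality. Hence $\sigma(\mathbf x)$ lies in some maximal clique $C$. For states $\mathbf y$ supported in $C$, equation 4.3 gives

$$f_\alpha(\mathbf y)=1-\frac{\beta}{|C|}-\beta\,\|\mathbf y-\mathbf x^C\|^2 .$$

Unless $\mathbf x=\mathbf x^C$, moving from $\mathbf x$ toward $\mathbf x^C$ strictly increases $f_\alpha$. This proves a.

Finally, global solutions exist by compactness, and they are the local solutions of greatest value. The value $1-\beta/|C|$ at $\mathbf x^C$ increases strictly with $|C|$. ∎

## 6 Conclusions

We have derived the clique stability theorem of Pelillo and Torsello from a single comparison, between $(1-\alpha)/|C|$ and the mass that the clique places on the nonneighbors of each outside vertex. If that mass is too small for some vertex, the vertex invades. If it exceeds $(1-\alpha)/|C|$ for every outside vertex, and $\alpha<1$, the missing edges supply the term that completes a square, and the clique attracts all nearby states. Apart from well-posedness and the normalization in condition 2.2, the proof uses only the continuity and the ordering of the growth rates. This explains why the threshold is the same throughout the payoff-monotonic class. The results are local and concern continuous time. They do not guarantee that an annealing schedule will reach a maximum clique.
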